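\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\let\epsilon\varepsilon
\let\phi\varphi
\def\Ilim{I_{\operatorname{lim}}}
\def\cX{\mathcal X}
\def\cY{\mathcal Y}
\def\F{\mathcal F}
\def\E{\mathbb E}
\def\I{\mathbb I}
\def\TV{\operatorname{TV}}
\def\KL{\operatorname{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Exact limits of model-free representation learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A representation of a stationary time series is ideal if the observations are conditionally independent given their labels. Ryabko showed that an ideal representation can be recognized from the distributions of the label processes alone, by maximizing time-series information. We determine how far this extends to the non-ideal case. Suppose that some candidate with $K$ labels becomes ideal once a fraction $\epsilon$ of the observations is changed. We show that the candidate selected by any rule that sees only the distribution of each label process may need a fraction $(1-o(1))\Psi(\epsilon\log K)$ of changes, as $K\to\infty$ with $\epsilon\ge K^{-o(1)}$. Here $\Psi(c)$ is the sharp bound in Pinsker's inequality, asymptotic to $\sqrt{c/2}$ for small $c$. The example is a Markov chain with two identically distributed representations. Maximizing entropy minus entropy rate attains the bound, including the constant. The loss disappears if joint distributions of pairs of representations are available: then $3\epsilon$ is achievable.
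\end{abstract}

\section{Introduction}
Let $X=(X_i)$ be a stationary time series in a large space $\cX$, and let $\F$ be a set of functions from $\cX$ to a set $\cY$ of $K$ labels. Following Ryabko \cite{Ryabko}, call $f\in\F$ \emph{ideal} if each $X_i$ is independent of the other observations given $f(X_i)$. The main result of \cite{Ryabko} is that, when an ideal function exists, the ideal functions are exactly the maximizers of the time-series information
\[
 I_\infty(g)=\sum_{k\ge1}\frac{I_k(g)}{k(k+1)},\qquad
 I_k(g)=I\big(g(X_0);\,g(X_{-k}),\dots,g(X_{-1})\big).
\]
The method is \emph{model-free}: it evaluates $g$ through the distribution of the label process $g(X)$ only. When no function is ideal, \cite{Ryabko} proposes to use the same criterion. We ask how good the result then is, and whether another criterion could do better.

To compare criteria we need a loss that does not refer to any of them. We use the \emph{defect} $\Delta_X(g)$, the smallest fraction of observations that must be changed to make $g$ ideal. Suppose that some $f\in\F$ has defect at most $\epsilon$. Let $R(\epsilon,K)$ be the smallest defect that a model-free rule can guarantee when it is given the exact distribution of $g(X)$ for every $g\in\F$. We prove that
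\begin{equation}\label{eq:main}
 R(\epsilon,K)=(1+o(1))\,\Psi(\epsilon\log K)
 \qquad\text{as }K\to\infty,\quad \epsilon\ge K^{-o(1)},
\end{equation}
where $\Psi(c)$ is the largest total variation distance between two distributions with Kullback--Leibler divergence at most $c$.

Thus, when $\epsilon\log K$ is small, a defect of $\epsilon$ is amplified to about $\sqrt{(\epsilon\log K)/2}$. When $\epsilon\log K$ is large, no model-free rule has a nontrivial guarantee. The lower bound applies to every objective that is a function of the distribution of $g(X)$, be it information-theoretic, contrastive or spectral.

The upper bound is attained by maximizing $\Ilim(g)=\lim_kI_k(g)$, a variant that is mentioned but not analysed in \cite{Ryabko}. In this minimax sense, Shannon information is the best model-free criterion. The weighted criterion $I_\infty$ is optimal within a constant factor near ideal Markov chains, but it can fail for arbitrarily small $\epsilon$ in general.

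\subsection{Examples}
Two informal examples show how the lower bound arises.

\subsubsection{Example 1: forgetting a symbol}
Let $(\theta_t)$ be i.i.d.\ uniform on $M$ symbols, and draw a length $j$ uniformly from $\{1,\dots,J\}$, once for all times. Let $Y_t$ list the last $j$ symbols and $Z_t$ the last $j-1$. If $j=1$, let $Z_t$ instead list the last $J$ symbols of an independent sequence. Then $Y$ and $Z$ have the same distribution, so no criterion distinguishes the two coordinates of $X=(Y,Z)$. Yet $Y_t$ determines $X_t$ except with probability $\epsilon=1/J$, while $Z_t$ nearly always omits a symbol that $X_t$ shares with $X_{t-1}$. There are about $M^J$ labels, so $\epsilon\log K\approx\log M$.

\subsubsection{Example 2: forgetting it slowly}
Now replace the oldest symbol by $m$ weak hints about it, and discard the hints one at a time. There are about $Jm$ stages, so $\epsilon\approx1/(Jm)$. If a hint has bias $\delta$, it carries about $2\delta^2$ nats, and we can take $m\approx(\log M)/(2\delta^2)$ before the hints start to be redundant. Only the sum of the hints has to be stored, so $\log K$ hardly changes. Discarding a hint creates a defect of about $\delta$, and $\epsilon\log K\approx2\delta^2$. The main work in the proof is to show that no cheaper repair exists, even one that changes the labels.

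\subsection{Prior work}
The criterion $I_1$ goes back at least to class-based language models \cite{Brown}, and related objectives are used in contrastive learning \cite{CPC}. The results of \cite{Ryabko} cover identification in the ideal case and uniform estimation of the criterion. The closest work on the non-ideal case that we know is the theory of approximate sufficient statistics \cite{Oko,LinMei}. It bounds the information lost by a learned encoder in terms of the excess contrastive risk, with the approximation error measured by that same risk. Limitations of particular objectives are shown in \cite{Tschannen,Xu}. We know of no earlier lower bound covering all criteria under misspecification, nor of an exact minimax value.

Several ingredients come from elsewhere. Le Cam \cite{LeCam} distinguished the deficiency of an experiment from its insufficiency, and studied both for the operation of discarding observations; Example~2 exploits this distinction. Hiding a loss in an almost shift-invariant mixture of stages is the idea of embezzlement and catalysis in quantum information \cite{vDH,Duan}. In that field, errors of order $1/\log(\text{dimension})$ are known to single out the ordinary free energy \cite{Brandao}. The function $\Psi$ is the inverse of Vajda's tight lower bound \cite{Vajda,FHT}. Lemma~\ref{l:marton} is Marton's coupling argument \cite{Marton}, and the rule of Section~\ref{s:pairs} is modelled on minimum distance estimation \cite{Yatracos}.

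\subsection{Organization}
Section~\ref{s:pre} fixes the notation. Section~\ref{s:main} gives the upper and lower bounds and derives \eqref{eq:main}. Section~\ref{s:markov} treats Markov chains, Section~\ref{s:pairs} treats pairs of representations, and Section~\ref{s:disc} lists open questions. The two longer proofs are in the Appendix.

\section{Preliminaries}\label{s:pre}
The space $\cX$ is standard Borel, $|\cY|=K\ge2$, all functions are measurable, and logarithms are natural. Processes are two-sided and stationary, but need not be ergodic. Couplings of processes are jointly stationary. We write $U_{1..n}$ for $U_1,\dots,U_n$, $H$ for entropy and $h$ for the binary entropy function.

For a finite-valued process $U$, let $I_k(U)=I(U_0;U_{-k..-1})$ and define $I_\infty(U)$ as above. Put
\[
 \Ilim(U)=\lim_kI_k(U)=H(U_0)-\lim_n\tfrac1nH(U_{1..n}).
\]
Then $I_1\le I_\infty\le\Ilim$. We abbreviate $\Ilim(g(X))$ to $\Ilim(g)$, and likewise for the other criteria. For a pair process $(U,V)$ let
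\[
 D(U|V)=\Ilim((U,V))-\Ilim(V)=H(U_0|V_0)-\lim_n\tfrac1nH(U_{1..n}|V_{1..n}).
\]
Since $0\le D(U|V)\le H(U_0|V_0)$, we have
\begin{equation}\label{eq:lip}
 \Ilim(U)\le\Ilim((U,V))\le\Ilim(V)+H(U_0|V_0).
\end{equation}

Define
\[
 \Psi(c)=\sup\{\TV(P,Q):\KL(P\|Q)\le c\},
\]
over distributions on finite sets, where $\TV(P,Q)=\max_A|P(A)-Q(A)|$. By data processing, Bernoulli distributions suffice. The function $\Psi$ is nondecreasing. It is concave, as one sees by mixing two pairs with disjoint supports; in particular $\Psi(tc)\le t\Psi(c)$ for $t\ge1$. Pinsker's inequality gives $\Psi(c)\le\sqrt{c/2}$, so $\Psi$ is continuous. Finally, $\Psi(c)\sim\sqrt{c/2}$ as $c\to0$ and $\Psi(c)\to1$ as $c\to\infty$.

Ornstein's distance $\bar d(X,X')$ is the infimum of $P(X_0\ne X_0')$ over couplings of $X$ and $X'$.

\begin{definition}[Ideal representation, defect]
A function $g$ is \emph{ideal} for $X$ if, given the sequence $g(X)$, the $X_i$ are independent and the law of $X_i$ depends only on $g(X_i)$. In other words, $X$ is the output of a memoryless channel with input $g(X)$. The \emph{defect} of $g$ is
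\[
 \Delta_X(g)=\inf\{\bar d(X,X'):X'\text{ is a process in $\cX$ for which $g$ is ideal}\}.
\]
We write $\Delta_X(g|f)$ for the defect of the second coordinate for the process $(f(X),g(X))$, taken in the finite space $(f,g)(\cX)$.
\end{definition}

Being ideal is the conditional independence property of \cite[Definition~1]{Ryabko}.

\begin{lemma}\label{l:basic}
Both $\Delta_X(g)$ and $\Delta_X(g|f)$ are $1$-Lipschitz in $X$ with respect to $\bar d$. Moreover, $\Delta_X(g|f)\le\Delta_X(g)$, with equality if $f$ is ideal for $X$.
\end{lemma}
\begin{proof}
Let $\phi=(f,g)$. Applying $\phi$ does not increase $\bar d$, so the first claim follows from the triangle inequality. If $g$ is ideal for $X'$, then the second coordinate is ideal for $\phi(X')$. This gives the inequality.

Suppose that $f$ is ideal for $X$. Conditioning further on each $g(X_i)$ preserves independence, so $X$ is the output of a memoryless channel $\Gamma$ with input $\phi(X)$. We may take $\Gamma(\cdot|v)$ supported on $\phi^{-1}(v)$ for every $v\in\phi(\cX)$. Consider a coupling of $\phi(X)$ with a process whose second coordinate is ideal. Pass both through $\Gamma$, using the same output wherever the inputs agree. We obtain a copy of $X$ and a process for which $g$ is ideal, with the same probability of disagreement.
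\end{proof}

\begin{lemma}[Marton]\label{l:marton}
A finite-valued process $(U,V)$ extends to a process $(U,V,\tilde U)$ such that $(V,\tilde U)$ is distributed as the input and output of the memoryless channel $P(U_0|V_0)$, and
\[
 P(U_0\ne\tilde U_0)\le\liminf_n\frac1n\sum_{i=1}^n
 \E\,\TV\big(P(U_i|U_{1..i-1},V_{1..n}),P(U_i|V_i)\big)\le\Psi(D(U|V)).
\]
\end{lemma}
\begin{proof}
Given $V_{1..n}$, draw $(U_i,\tilde U_i)$ for $i=1,\dots,n$ in turn from a maximal coupling of the two distributions in the display. The $i$th summand equals $P(U_i\ne\tilde U_i)$. By Jensen's inequality and the chain rule, the average is at most $\Psi(H(U_0|V_0)-\frac1nH(U_{1..n}|V_{1..n}))$. Average these couplings over the position of the origin, and take a weak limit along a subsequence that attains the $\liminf$.
\end{proof}

\section{The minimax defect for stationary distributions}\label{s:main}
We first bound the defect of a function that nearly maximizes $\Ilim$. No mixing or Markov assumption is needed.

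\begin{theorem}\label{t:upper}
Let $f,g:\cX\to\cY$ satisfy $\Delta_X(f)\le\epsilon\le1/2$ and $\Ilim(g)\ge\Ilim(f)-\xi$, where $\xi\ge0$. Then
\[
 \Delta_X(g)\le2\epsilon+\Psi\big(\epsilon\log K+2h(\epsilon)+\xi\big).
\]
\end{theorem}

The next theorem is the main construction. It shows that this bound is nearly attained even when $f(X)$ and $g(X)$ have the same distribution.

\begin{theorem}\label{t:lower}
For every $\eta\in(0,1)$ there are $a>0$ and $K_0$ with the following property. If $K\ge K_0$ and $\epsilon\ge K^{-a}$, then there is a stationary Markov chain $X=(Y,Z)$ in $\cX=\cY^2$, irreducible and aperiodic on its support, such that for $f(y,z)=y$ and $g(y,z)=z$:
\begin{itemize}
\item[(i)] the processes $f(X)$ and $g(X)$ have the same distribution;
\item[(ii)] $\bar d(X,X')\le\epsilon$ for a Markov chain $X'$ for which $f$ is ideal;
\item[(iii)] $\Delta_X(g)\ge(1-\eta)\Psi(\epsilon\log K)$.
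\end{itemize}
\end{theorem}

Both theorems are proved in the Appendix.

\begin{definition}[Model-free rule]\label{d:rule}
Fix $\cX$ and a finite set $\F$ of functions $\cX\to\cY$. A \emph{model-free rule} receives, for each $g\in\F$ separately, the distribution of the process $g(X)$. It returns a possibly random $\hat g\in\F$, and it may depend on $\cX$, $\F$ and $\epsilon$. The \emph{minimax defect} is
\[
 R(\epsilon,K)=\sup_{\cX,\F}\ \inf_{\hat g}\
 \sup\Big\{\E\,\Delta_X(\hat g):\min_{f\in\F}\Delta_X(f)\le\epsilon\Big\}.
\]
\end{definition}

\begin{theorem}\label{t:minimax}
For every $\eta\in(0,1)$ there are $a>0$ and $K_0$ such that, for all $K\ge K_0$ and $\epsilon\ge K^{-a}$,
\[
 (1-\eta)\Psi(\epsilon\log K)\le R(\epsilon,K)\le(1+\eta)\Psi(\epsilon\log K).
\]
The upper bound is achieved by maximizing $\Ilim$. The lower bound holds already for finite irreducible aperiodic Markov chains.
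\end{theorem}
\begin{proof}
Take $(Y,Z)$ from Theorem~\ref{t:lower}. Let $\cX=\cY^N$, and let $\F=\{g_1,\dots,g_N\}$ consist of the coordinate maps. Let $X^{(k)}$ have $Y$ in coordinate $k$ and $Z$ in all the others. For this process, $g_k$ has defect at most $\epsilon$. By Lemma~\ref{l:basic}, every other $g_l$ has defect at least
\[
 \Delta_{X^{(k)}}(g_l|g_k)\ge(1-\eta)\Psi(\epsilon\log K).
\]
The input of a rule does not depend on $k$, so for some $k$ it returns $g_k$ with probability at most $1/N$. Letting $N\to\infty$ proves the lower bound.

For the upper bound put $c=\epsilon\log K$, and fix $c_1$ with $(1+\eta)\Psi(c_1)\ge1$. Defects are at most $1$, so we may assume $c\le c_1$. Then $\epsilon\le1/2$ for large $K$. We have $h(\epsilon)\le\epsilon\log(e/\epsilon)\le c(a+1/\log K)$, and concavity gives $c\le c_1\Psi(c)/\Psi(c_1)$. By Theorem~\ref{t:upper}, a maximizer of $\Ilim$ has defect at most
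\[
 \Big(1+2a+\frac{2+2c_1/\Psi(c_1)}{\log K}\Big)\Psi(c).
\]
Decrease $a$ and increase $K_0$ as needed.
\end{proof}

In particular, if the label set is infinite, the minimax defect equals $1$ for every $\epsilon>0$. So the extension to infinite $\cY$ suggested in \cite{Ryabko} cannot be robust in this sense without further assumptions.

\subsection{The weighted criterion}
Theorem~\ref{t:upper} has no analogue for $I_\infty$, even with two labels.

\begin{proposition}\label{p:weights}
For every $\epsilon\in(0,1/40]$ there are a process $X$ and binary functions $f,g$ with $\Delta_X(f)\le\epsilon$, $I_\infty(g)>I_\infty(f)$ and $\Delta_X(g)\ge1/10$.
\end{proposition}
\begin{proof}
Let $Y$ interleave $k$ independent symmetric binary Markov chains with flip probability $1/20$. Let $Z$ be a binary Markov chain, independent of $Y$, with $P(Z_0=1)=\epsilon$ and $I_1(Z)>0$. Put $X=(Y,Z)$ and let $f,g$ be the coordinate maps. Replacing $Z$ by zeros shows that $\Delta_X(f)\le\epsilon$. Since $I_j(Y)=0$ for $j<k$, we have $I_\infty(f)\le(\log2)/k<I_\infty(g)$ for large $k$.

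For both values of $y$, the event $X_0=X_k=(y,0)$ has probability at least $\frac12(19/20)^2>0.45$. For a process $(Y'',Z'')$ for which $g$ is ideal, the same event has probability at most $P(Y_0''=y|Z_0''=0)^2$. This is at most $1/4$ for some $y$. Hence $2\Delta_X(g)\ge0.2$.
\end{proof}

\section{The minimax defect near Markov chains}\label{s:markov}
In this section we assume that $\bar d(X,X')\le\epsilon\le1/2$, where $X'$ is a Markov chain for which some $f\in\F$ is ideal. The process $f(X')$ is then a Markov chain too \cite[Theorem~2]{Ryabko}. The example of Theorem~\ref{t:lower} satisfies this assumption. In the range of that theorem, the next bound therefore shows that all the criteria of \cite{Ryabko} are optimal within a constant factor.

\begin{proposition}\label{p:markov}
Let $T$ be $I_\infty$ or any $I_k$. If $T(g)\ge T(f)-\xi$ with $\xi\ge0$, then
\[
 \Delta_X(g)\le\epsilon+\Psi\big(3\epsilon\log K+3h(\epsilon)+\xi\big).
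\]
\end{proposition}
\begin{proof}
Write $Y,Z,Y',Z'$ for $f(X),g(X),f(X'),g(X')$, and let $F=\epsilon\log K+h(\epsilon)$. The distance $\bar d$ is attained for finite-valued processes, so by Fano's inequality there are couplings with $H(Y_0'|Y_0)\le F$ and $H(Z_0|Z_0')\le F$. Using $I_1\le T\le\Ilim$ and \eqref{eq:lip},
\[
 \Ilim(Y')=I_1(Y')\le I_1(Y)+2F\le\Ilim(Z)+2F+\xi\le\Ilim(Z')+3F+\xi.
\]
Since $D(Z'|Y')=0$, this says that $D(Y'|Z')\le3F+\xi$. Apply Lemmas~\ref{l:marton} and~\ref{l:basic}.
\end{proof}

For very small $\epsilon$ a different rule has a linear guarantee. It follows that the conclusion of Theorem~\ref{t:lower} is false for large $K$ and $0<\epsilon\le K^{-4}$, so a polynomial restriction on $\epsilon$ is necessary there.

\begin{proposition}\label{p:tiny}
There is a model-free rule with $\Delta_X(\hat g)\le97K^2\epsilon$ under the assumption of this section.
\end{proposition}
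\begin{proof}
For a nonnegative matrix $Q$ with row and column sums $Q_1,Q_2$, and for $b\ge0$, let
\[
 S_b(Q)=1-\sum_{y,y'}\min\{Q(y,y'),\,bQ_1(y)Q_2(y')\}.
\]
For a probability matrix this equals $\sum(Q-bQ_1Q_2)_+$, which does not increase when a channel is applied to either coordinate.

The sum of minima is nondecreasing in each entry $Q(x,x')$, with right derivative at most $3$. Indeed, the terms where the first argument is a minimum contribute at most $1$. The remaining terms of row $x$ contribute through $Q_1(x)$ at most $\sum_{y'}Q(x,y')/Q_1(x)=1$, and likewise for column $x'$. Comparing two distributions with their entrywise minimum gives $|S_b(Q)-S_b(Q')|\le3\TV(Q,Q')$.

Let $S_b(g)$ be the value at the law of $(g(X_0),g(X_1))$. It changes by at most $6\epsilon$ when $X$ is replaced by $X'$. The rule returns a function $g$ minimizing $\max_{g'\in\F}\sup_b(S_b(g')-S_b(g))$. By data processing under $X'$, this quantity is at most $12\epsilon$ for $f$. So, with $Y=f(X')$ and $Z=\hat g(X')$,
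\begin{equation}\label{eq:kink}
 S_b(Y_0,Y_1)-S_b(Z_0,Y_1)\le S_b(Y_0,Y_1)-S_b(Z_0,Z_1)\le24\epsilon
 \quad\text{for all }b.
\end{equation}
Under the measure $P(y_0,z_0)P(y_1)$, let $u=P(y_1|y_0)/P(y_1)$. Its conditional mean given $(z_0,y_1)$ is $\bar u=P(y_1|z_0)/P(y_1)$. The left side of \eqref{eq:kink} is the mean of $(u-b)_+-(\bar u-b)_+$. By Jensen's inequality, each of the $K^2$ cells $(z_0,y_1)$ contributes a nonnegative amount to it. For each cell take $b$ equal to its value of $\bar u$, and sum over the cells. This yields
\[
 \E\,\TV\big(P(Y_1|Y_0),P(Y_1|Z_0)\big)\le24K^2\epsilon .
\]
The same argument applies to $Y_{-1}$.

Let $B=(Y_{-1},Y_1)$. By the Markov property, $P(B|Y_0,Z_0)$ is within expected distance $48K^2\epsilon$ of $P(Y_{-1}|Z_0)\otimes P(Y_1|Z_0)$. By convexity, so is $P(B|Z_0)$. Hence
\[
 \E\,\TV\big(P(Y_0|B,Z_0),P(Y_0|Z_0)\big)
 =\E\,\TV\big(P(B|Y_0,Z_0),P(B|Z_0)\big)\le96K^2\epsilon .
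\]
Now $P(Y_0|B,Z_0)$ is the law of $Y_0$ given all the other $Y_i$ and all the $Z_i$. By convexity again, each summand in Lemma~\ref{l:marton} for $(Y,Z)$ is at most $96K^2\epsilon$. Lemma~\ref{l:basic} completes the proof.
\end{proof}

\section{Comparing representations in pairs}\label{s:pairs}
The loss in Theorem~\ref{t:minimax} comes from examining each representation separately. To avoid it one does not need the distribution of $X$. The distributions of the processes $(f(X),g(X))$ suffice, since they determine $\Delta_X(g|f)$.

\begin{proposition}\label{p:pairs}
Let $\F$ be finite and let $\hat g$ minimize $\max_{f\in\F}\Delta_X(g|f)$ over $g\in\F$. Then $\Delta_X(\hat g)\le3\min_{f\in\F}\Delta_X(f)$.
\end{proposition}
\begin{proof}
Let $f\in\F$ be ideal for $X'$, and put $\epsilon=\bar d(X,X')$. By Lemma~\ref{l:basic}, $\Delta_X(f|f')\le\epsilon$ for all $f'\in\F$, so $\Delta_X(\hat g|f)\le\epsilon$. By the same lemma,
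\[
 \Delta_X(\hat g)\le\Delta_{X'}(\hat g)+\epsilon=\Delta_{X'}(\hat g|f)+\epsilon
 \le\Delta_X(\hat g|f)+2\epsilon\le3\epsilon.\qedhere
\]
\end{proof}

\section{Discussion and directions for future work}\label{s:disc}
Identification in the ideal case rests on data processing, which many measures of dependence satisfy. Theorem~\ref{t:minimax} gives a reason to use Shannon information in particular: for large $K$, no other function of the label process has a better worst-case guarantee, even by a constant factor. To improve on it one needs more information, such as that used in Proposition~\ref{p:pairs}.

All our results concern exact distributions. The slack $\xi$ can absorb estimation errors, but we have not studied sample complexity. It would be useful to have an estimable version of the pairwise rule and to know whether its factor $3$ is optimal. We also do not know the order of $R(\epsilon,K)$ for fixed $K$ as $\epsilon\to0$. Proposition~\ref{p:tiny} gives a linear bound near Markov chains, while Theorem~\ref{t:upper} gives only $O(\sqrt{\epsilon\log(1/\epsilon)})$ in general.

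\section*{Appendix}
\begin{proof}[Proof of Theorem~\ref{t:upper}]
The bound is continuous and increasing in $\epsilon$, and trivial at $\epsilon=1/2$. So we may assume that $X$ is coupled with a process $X'$ for which $f$ is ideal, and that $E_i=\I\{X_i\ne X_i'\}$ has mean exactly $\epsilon<1/2$. Write $Y,Z,Y',Z'$ for $f(X),g(X),f(X'),g(X')$.

A direct comparison of $X$ with $X'$ would cost $\epsilon\log K$ twice. We erase the disagreements instead. Let $(Y_i^*,Z_i^*)$ equal $(*,*)$ if $E_i=1$, and $(Y_i,Z_i)=(Y_i',Z_i')$ otherwise. By \eqref{eq:lip},
\begin{equation}\label{eq:erase}
 \Ilim(Y^*)\le\Ilim(Y)+h(\epsilon),\qquad \Ilim(Z)\le\Ilim(Z^*)+\epsilon\log K.
\end{equation}

Next we show that $D(Z^*|Y^*)\le h(\epsilon)$. Put $B=H(Z_0'|Z_0^*,Y_0',E_0)$. Since $f$ is ideal for $X'$ and $Y_i^*$ is a function of $(Y_i',E_i)$, the chain rule gives
\begin{align*}
 nH(Z_0'|Y_0')=H(Z'_{1..n}|Y'_{1..n})
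 &\le H(E_{1..n})+H(Z^*_{1..n}|Y'_{1..n},E_{1..n})+nB\\
 &\le nh(\epsilon)+H(Z^*_{1..n}|Y^*_{1..n})+nB.
\end{align*}
On the other hand,
\[
 H(Z_0'|Y_0')\ge H(Z_0'|Y_0',E_0)=H(Z_0^*|Y_0',E_0)+B=H(Z_0^*|Y_0^*)+B.
\]
The terms $B$ cancel, and the claim follows. Together with \eqref{eq:erase} it gives
\[
 D(Y^*|Z^*)=\Ilim(Y^*)+D(Z^*|Y^*)-\Ilim(Z^*)\le\epsilon\log K+2h(\epsilon)+\xi=:c.
\]

Apply Lemma~\ref{l:marton} to $(Y^*,Z^*)$ to obtain $\tilde Y$, and glue this coupling to the original one over $(Y^*,Z^*)$. Fix a value $z_0\ne*$ that $Z_0^*$ takes with positive probability. At each erased time, replace $(\tilde Y_i,Z_i^*)$ by $(y,z_0)$, with $y$ drawn independently from $P(Y_0^*|Z_0^*=z_0)$. The resulting process takes values in $(f,g)(\cX)$, and its second coordinate is ideal. It differs from $(Y',Z')$ at time $0$ with probability at most $\epsilon+\Psi(c)$. By Lemma~\ref{l:basic},
\[
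 \Delta_X(g)\le\epsilon+\Delta_{X'}(g|f)\le2\epsilon+\Psi(c).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
We construct a reducible chain, bound its defect, choose the parameters, and finally make the chain irreducible.

\emph{Step 1: the construction.}
The parameters are positive integers $M,J,m$ and reals $0<q<p<1$. Put
\[
 \delta=p-q,\qquad \sigma=\sqrt{q(1-q)},\qquad
 \lambda_1=\frac pq,\qquad\lambda_0=\frac{1-p}{1-q},
\]
so that $\lambda_1-\lambda_0=\delta/\sigma^2$. Let $\kappa$ and $v$ be the mean and variance of $\log\lambda_b$ for $b\sim\operatorname{Ber}(p)$. Thus $\kappa=\KL(\operatorname{Ber}(p)\|\operatorname{Ber}(q))$.

A \emph{key} is an element $k$ of $\{1,\dots,M\}$. A \emph{hint} about $k$ is a vector $w\in\{0,1\}^M$ with independent coordinates, where $w(k)\sim\operatorname{Ber}(p)$ and all other coordinates are $\operatorname{Ber}(q)$. Its law is $\nu(w)\lambda_{w(k)}$, where $\nu=\operatorname{Ber}(q)^{\otimes M}$.

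A \emph{level} is a pair $(j,i)$ with $1\le j\le J$ and $0\le i\le m$. Let $(\theta_t)$ be i.i.d.\ uniform keys. The process of level $(j,i)$ is
\[
 U^{j,i}_t=(j,\ i,\ \theta_{t-j+1},\dots,\theta_t,\ N_t),
\]
where $N_t$ is the sum of $i$ hints about $\theta_{t-j}$. Given the keys, all hints are independent. These processes take at most
\begin{equation}\label{eq:count}
 JM^J(m+1)^{M+1}
\end{equation}
values in total. Step~5 ensures that this is at most $K$, and we identify the values with elements of $\cY$.

Draw a level $(j,i)$ uniformly, once for all times, and let $Y=U^{j,i}$. Define $Z$ as follows.
\begin{itemize}
\item If $i\ge1$, obtain $Z_t$ from $Y_t$ by removing the last of the $i$ hints and setting the level to $(j,i-1)$.
\item If $i=0$ and $j\ge2$, replace the oldest key $\theta_{t-j+1}$ by the sum of $m$ hints about it, and set the level to $(j-1,m)$.
\item If $(j,i)=(1,0)$, let $Z$ be an independent copy of $U^{J,m}$.
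\end{itemize}
In each case $Z$ is distributed as the process of the preceding level in the cyclic lexicographic order. This proves (i). The process $X=(Y,Z)$ is Markov, because $X_{t+1}$ is generated from the levels and keys listed in $X_t$ and fresh randomness.

In the first two cases $Z$ is the output of a memoryless channel with input $Y$. This is clear in the second case. In the first, given the keys and the sums, the last hint at time $t$ has independent coordinates $\operatorname{Ber}(N_t(k)/i)$, whatever the key $\theta_{t-j}$ is, and these hints are independent across times. Define $X'$ by making $Z$ a fixed constant in the third case. The level is part of $Y_t$, so $f$ is ideal for $X'$. Moreover, $X'$ is Markov and
\begin{equation}\label{eq:close}
 \bar d(X,X')\le\frac1{J(m+1)}.
\end{equation}

\emph{Step 2: reading a key from altered labels.}
Let $X''=(Y'',Z'')$ be any process in $\cY^2$ for which $g$ is ideal. Couple it with $X$ in any way, and put $\rho=P(X_0\ne X_0'')$. Call a time $t$ \emph{intact} if $X_t=X_t''$. Fix an integer $s\ge1$ and let $r=s^2+s$.

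Call a label \emph{good} if its level $(j,i)$ has $j\ge r$ and $i<m$. Let $G$ be the shift-invariant event that $Z_0$ is good. On $G$, the first case of Step~1 applies. Also
\begin{equation}\label{eq:G}
 P(G)\ge1-\frac rJ-\frac1{m+1}.
\end{equation}

We define a function $\hat\theta_t$ of $Z''$ that estimates the key to which the hints at time $t$ refer. A label of level $(j,i)$ at time $t$ \emph{claims} values for the keys at times $t-j+1,\dots,t$. Suppose that $Z_t''$ is good, of level $(j,i)$. A time $u\in\{t-r,\dots,t-1\}$ \emph{votes for $k$ at $t$} if $Z_u''$ claims the value $k$ for time $t-j$ and agrees with $Z_t''$ on the keys at times $t-j+1,\dots,u$. Let $\hat\theta_t$ be the least key with at least $s$ votes. If there is none, or $Z_t''$ is not good, let $\hat\theta_t=1$.

Suppose that $G$ holds and $t$ is intact. Then every intact $u\in\{t-r,\dots,t-1\}$ votes for $\theta_{t-j}$. So $\hat\theta_t=\theta_{t-j}$ unless one of two things happens.

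The first is that $t$ receives at least $s$ wrong votes. If $u$ casts a wrong vote at an intact $t$, then $u$ is not intact, and $t-j$ is the latest time for which $Z_u''$ makes a false claim. This determines $t$. Thus each non-intact time casts at most one wrong vote at intact times. By stationarity, the number of wrong votes at $0$, counted on the event that $G$ holds and $0$ is intact, has mean at most $\rho$. So the first possibility has probability at most $\rho/s$.

The second is that $t$ is \emph{lonely}: it is intact, but fewer than $s$ of the preceding $r$ times are. Any $r$ consecutive times contain at most $s$ lonely ones, since an $(s+1)$st would have $s$ intact predecessors among them. Count the pairs $(u,t)$ with $u$ not intact, $t$ lonely and $u<t\le u+r$. Each non-intact $u$ lies in at most $s$ pairs, and each lonely $t$ in at least $r-s=s^2$. By stationarity, $P(0\text{ is lonely})\le\rho/s$.

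Let $A$ be the event that $0$ is intact and that $\hat\theta_0=\theta_{-j}$ if $G$ holds. We have shown that
\begin{equation}\label{eq:Alow}
 P(A)\ge1-(1+2/s)\rho.
\end{equation}

\emph{Step 3: an upper bound on $P(A)$.}
Let $\mu$ and $\mu''$ be the laws of $Z_0$ and $Z_0''$. For every label $z$,
\begin{equation}\label{eq:anyz}
 P(A,Z_0=z)\le\min\{\mu(z),\mu''(z)\}\le(1-q)\mu(z)+q\mu''(z).
\end{equation}
We improve this for good $z$. Let $\pi_z$ be the law of $\theta_{-j}$ given $Z_0=z$; it is strictly positive. Let $y(z,w)$ be the label obtained from $z$ by adding the hint $w$. Then
\[
 P\big(Z_0=z,\ \theta_{-j}=k,\ Y_0=y(z,w)\big)=\mu(z)\pi_z(k)\nu(w)\lambda_{w(k)}.
\]
Since $g$ is ideal for $X''$ and $\hat\theta_0$ is a function of $Z''$, the variables $Y_0''$ and $\hat\theta_0$ are independent given $Z_0''$. So there are functions $\alpha,\beta\ge0$, depending on $z$, with
\[
 P\big(Z_0''=z,\ \hat\theta_0=k,\ Y_0''=y(z,w)\big)=\mu(z)\pi_z(k)\nu(w)\alpha(k)\beta(w).
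\]
Write $\langle\cdot\rangle$ for the mean over $(k,w)\sim\pi_z\otimes\nu$. The map $w\mapsto y(z,w)$ is injective, so $\mu(z)\langle\alpha\beta\rangle\le\mu''(z)$. On $A\cap G$ the two triples above coincide, so
\[
 P(A,Z_0=z)\le\mu(z)\big\langle\min\{\lambda_{w(k)},\alpha(k)\beta(w)\}\big\rangle.
\]
For $b\in\{0,1\}$ and $u\ge0$ we have the identity
\[
 \min\{\lambda_b,u\}=q\min\{\lambda_1,u\}+(1-q)\min\{\lambda_0,u\}
 +(b-q)\int_{\lambda_0}^{\lambda_1}\I\{u>x\}\,dx.
\]
The first two terms sum to at most $qu+1-p$.

To bound the last term, number the keys so that $\alpha$ is nonincreasing. For any $w$ and $x>0$, the set $\{k:\alpha(k)\beta(w)>x\}$ is then an initial segment. Under $\nu$, the partial sums of $\pi_z(k)(w(k)-q)$ form a martingale with final variance $\sigma^2\|\pi_z\|_2^2$. Doob's $L^2$ inequality gives
\[
 \big\langle(w(k)-q)\,\I\{\alpha(k)\beta(w)>x\}\big\rangle
 \le\E_\nu\max_l\Big|\sum_{k\le l}\pi_z(k)(w(k)-q)\Big|\le2\sigma\|\pi_z\|_2 .
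\]
Integrating over $x$ and using $1-p=1-q-\delta$, we get, for good $z$,
\[
 P(A,Z_0=z)\le(1-q)\mu(z)+q\mu''(z)-\delta\mu(z)\big(1-2\|\pi_z\|_2/\sigma\big).
\]
Sum this over good $z$, add \eqref{eq:anyz} for the other labels, and compare with \eqref{eq:Alow}. Since $X''$ and the coupling were arbitrary,
\begin{equation}\label{eq:defect}
 (1+2/s)\,\Delta_X(g)\ge\delta\Big(P(G)-\frac2\sigma\,\E\big[\I_G\|\pi_{Z_0}\|_2\big]\Big).
\end{equation}

\emph{Step 4: the hints do not identify the key.}
Let $\gamma\in(0,1)$ and assume that
\begin{equation}\label{eq:cap}
 m\kappa\le(1-\gamma)\log M.
\end{equation}
Let $N$ be the sum of $i\le m$ hints about a uniform key $\theta$, and let $\pi_N$ be the posterior of $\theta$. Given that $Z$ has level $(j,i)$, the posterior $\pi_{Z_0}$ is distributed as $\pi_N$. We have $P(N=n|\theta=k)=\nu_i(n)\Lambda_n(k)$, where $\nu_i=\operatorname{Bin}(i,q)^{\otimes M}$ and $\Lambda_n(k)=\lambda_1^{n(k)}\lambda_0^{i-n(k)}$. The variable $\log\Lambda_N(\theta)$ has mean $i\kappa$ and variance $iv$. By Chebyshev's inequality and \eqref{eq:cap},
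\begin{align*}
 \E\|\pi_N\|_2^2=\E\,\pi_N(\theta)
 &\le P\big(\Lambda_N(\theta)>M^{1-\gamma/2}\big)
   +\frac1M\sum_{n,k}\nu_i(n)M^{1-\gamma/2}\pi_n(k)\\
 &\le\frac{4v}{\gamma^2\kappa\log M}+M^{-\gamma/2}=:\omega .
\end{align*}
With \eqref{eq:G} and the Cauchy--Schwarz inequality, \eqref{eq:defect} becomes
\begin{equation}\label{eq:final}
 \Delta_X(g)\ge\frac{\delta}{1+2/s}\Big(1-\frac rJ-\frac1{m+1}-\frac{2\sqrt\omega}{\sigma}\Big).
\end{equation}

\emph{Step 5: the parameters.}
Let $\gamma=\eta/8$ and $c=\epsilon\log K$, and fix $c_1$ with $\Psi(c_1)\ge1-\gamma$. First suppose that $c\le c_1$. There is a constant $C$, depending only on $\eta$, such that for each $c\in(0,c_1]$ some pair $0<q<p<1$ satisfies
\begin{equation}\label{eq:pq}
 \kappa\le(1-3\gamma)c,\qquad\delta\ge(1-4\gamma)\Psi(c),\qquad
 1/\sigma\le C,\qquad v/\kappa\le C.
\end{equation}
Indeed, for small $c$ take $q=1/2$ and choose $p$ so that $\kappa=(1-3\gamma)c$. As $c\to0$ we have $\kappa\sim2\delta^2$ and $v\sim4\delta^2$, while $\Psi(c)\le\sqrt{c/2}$. This covers an interval $(0,c_0]$. For any $c\ge c_0$, concavity gives $\Psi((1-3\gamma)c)>(1-4\gamma)\Psi(c)$. So some pair $0<q<p<1$ satisfies the first two inequalities strictly, and it serves a neighbourhood of $c$. Finitely many such pairs cover $[c_0,c_1]$.

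Let $s=\lceil2/\gamma\rceil$. Choose $M\ge3$, depending only on $\eta$, so large that \eqref{eq:pq} implies
\[
 \frac{c_1}{\log M}+\frac{2\sqrt\omega}\sigma\le\frac\gamma2 .
\]
Set
\[
 a=\frac{\gamma}{2(M+1)},\qquad
 J=\Big\lfloor\frac{(1-\gamma)\log K}{\log M}\Big\rfloor,\qquad
 m=\Big\lfloor\frac1{\epsilon J}\Big\rfloor .
\]
For $K$ large in terms of $\eta$, we have $J\log M\ge(1-2\gamma)\log K$ and $r/J\le\gamma/2$. The remaining requirements then hold as follows.
\begin{itemize}
\item Since $J(m+1)\ge1/\epsilon$, \eqref{eq:close} gives (ii).
\item We have $m\kappa\le(1-3\gamma)(\log K)/J\le(1-\gamma)\log M$, which is \eqref{eq:cap}.
\item We have $1/(m+1)\le\epsilon J\le c_1/\log M$. In particular $m\ge1$.
\item Since $m+1\le2K^a$, the count \eqref{eq:count} is at most $2^{M+1}K^{1-\gamma/2}\log K$, which is at most $K$ for large $K$.
\end{itemize}
Now \eqref{eq:final} gives
\[
 \Delta_X(g)\ge(1-4\gamma)(1-\gamma)^2\Psi(c)\ge(1-6\gamma)\Psi(c).
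\]
If $c>c_1$, use the construction with $c_1/\log K$ in place of $\epsilon$; this exceeds $K^{-a}$ for large $K$. In both cases $\Delta_X(g)\ge(1-7\gamma)\Psi(c)$.

\emph{Step 6: irreducibility.}
Cut the time axis between consecutive times, independently with probability $\tau>0$, and use an independent copy of $(X,X')$ on each piece. Call the result $(X^\tau,X'^\tau)$. Each of its two components is a Markov chain that restarts from its stationary law with probability $\tau$ at each step. So $X^\tau$ is irreducible and aperiodic on its support. Property (i) is preserved. So is (ii), because the channel from $f(X')$ to $X'$ is the same on all pieces.

It remains to show that $\liminf_{\tau\to0}\Delta_{X^\tau}(g)\ge\Delta_X(g)$. Along a sequence attaining the $\liminf$, take asymptotically optimal couplings of $X^\tau$ with processes for which $g$ is ideal. The alphabet is finite, so along a subsequence the couplings converge weakly and the channels of these processes converge. As $X^\tau$ converges weakly to $X$, the limit is a coupling of $X$ with a process for which $g$ is ideal. The probabilities of disagreement at time $0$ converge as well, which proves the inequality. Since $7\gamma<\eta$, the chain $X^\tau$ satisfies (iii) for small $\tau$.
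\end{proof}

\end{document}
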